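# Tuning Shrinkage after Adaptive Sampling: An Exact Risk Estimate and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage estimators that fuse observational and experimental data are tuned with Stein's unbiased risk estimate. That estimate becomes biased when earlier results affect which campaigns are randomized. We ask what can replace it when the selection rule is unknown. In a Gaussian model, we characterize the estimators whose risk can be estimated without bias under every sampling policy, and we show that the estimate is unique and explicit. We then determine the minimax regret of choosing the shrinkage factor. Suppose there are $p$ bias parameters and a fixed follow-up budget divided into $M$ rounds, and let $K=\min(M,\sqrt p)$. The regret is of order $\log K$ if every round measures every direction, of order $K$ if campaigns have separate parameters and can be dropped, and of order $p$ if they share attributes and can be dropped. The usual tuning rule can have regret of order $p$ in all three cases.

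## 1 Introduction

An advertising platform typically has an observational effect estimate for every campaign and a limited budget for experiments. Liu et al. (2026) regress the discrepancy between the two sources on campaign attributes and subtract a fraction $1-\lambda$ of the fitted bias. They choose $\lambda$ by minimizing an estimate of risk, and they choose the campaigns to randomize round by round. The risk estimate, however, is derived for a fixed design. Their selection criterion contains the current estimate of $\lambda$, and in practice selection may also reflect what managers know about a campaign. The analyst often has the log of experiments without the rule that produced it.

We ask **whether risk can still be estimated without bias from the log alone**, and **how well the shrinkage factor can then be chosen**.

For fixed designs, tuning by the risk estimate of Stein (1981) is well understood (Li, 1985; Xie et al., 2012; Bellec and Zhang, 2021), and Rosenman et al. (2020) applied it to data fusion. Adaptive sampling biases sample means (Nie et al., 2018; Shin et al., 2019), and martingale corrections restore valid inference for fixed targets (Deshpande et al., 2018; Hadad et al., 2021). Tuning is different because its target depends on the data. Two recent papers are closest to ours. Rosenman and Hunter (2026) combine shrinkage with adaptive allocation, assuming that the final means remain approximately normal. Adusumilli et al. (2026) develop empirical Bayes methods for adaptive experiments whose parameters are drawn from a common distribution. Our guarantees hold for every fixed parameter and every policy in a class. They therefore allow sample sizes both to respond to noise and to predict the parameters, the latter being the concern of Chen (2022).

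We make three contributions. The first is an exact risk estimate that does not use the policy, together with a necessary and sufficient condition for its existence. The second is a set of tuning rules with finite-sample regret bounds. The third is a matching lower bound for each rule. To our knowledge, neither the characterization nor the rates have appeared before. Section 2 gives the model, Section 3 the results, and Section 4 an example. Section 5 discusses limitations, and proofs are in the Appendix.

## 2 Background

### 2.1 Notation and setup

We use the Gaussian form of the model of Liu et al. (2026), with known variances and negligible observational sampling error. The observational estimates are $\widehat\tau_{\mathcal O}=\tau^*+\Psi\theta$, where $\tau^*$ contains the campaign effects, $\Psi$ has rows $\psi_j^\top$, and $\theta\in\mathbb R^p$ is unknown. When $\Psi=I$, observational error need not be negligible: we can condition on $\widehat\tau_{\mathcal O}$ and let $\theta$ be its realized error.

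Randomizing campaign $j$ in round $m$ gives a discrepancy $x_{jm}\sim N(\psi_j^\top\theta,\sigma_{jm}^2)$, with fresh noise. If $S_m$ is the set of randomized campaigns, put
$$B_m=\sum_{j\in S_m}\sigma_{jm}^{-2}\psi_j\psi_j^\top,\qquad Y_m=\sum_{j\in S_m}\sigma_{jm}^{-2}\psi_jx_{jm}=B_m\theta+w_m .$$
Given the past and $B_m$, we have $w_m\sim N(0,B_m)$.

Round $0$ is a pilot with fixed $B_0\succ0$. A *policy* chooses each of $B_1,\dots,B_M$ from earlier data, possibly at random. A *statistic* is a function of the log $(B_m,Y_m)_{m\le M}$, and may not depend on the policy. Write
$$V_m=\sum_{i\le m}B_i,\qquad \widehat\theta_m=V_m^{-1}\sum_{i\le m}Y_i,\qquad \Delta_m=\widehat\theta_m-\widehat\theta_{m-1},$$
with $\widehat\theta_{-1}=0$, $V=V_M$ and $\widehat\theta=\widehat\theta_M$. Let $B_m^+$ be the pseudoinverse of $B_m$ and $P_m$ the projection onto its range. The letters $c$ and $C$ denote positive universal constants that may change between lines.

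### 2.2 Estimation of the shrinkage factor

For a weight matrix $D$, let $Q=\Psi^\top D\Psi$. The estimator $\widehat\tau_{\mathcal O}-(1-\lambda)\Psi\widehat\theta$ has loss
$$\mathfrak L(\lambda)=\|(1-\lambda)\widehat\theta-\theta\|_Q^2=(1-\lambda)^2F-2(1-\lambda)T+\|\theta\|_Q^2,$$
where $F=\widehat\theta^\top Q\widehat\theta$ and $T=\theta^\top Q\widehat\theta$. Comparing values of $\lambda$ thus amounts to estimating $T$. Any estimate $\widehat T$ gives the tuning rule
$$\widehat\lambda=1-\widehat T/F,\quad\text{truncated to }[0,1].\tag{1}$$
The rule of Liu et al. (2026), applied to weighted least squares, corresponds to $\widehat T=F-\operatorname{tr}(QV^{-1})$. We call it the *plug-in rule*.

## 3 Proposed methods

### 3.1 A policy-free unbiased risk estimate

Applying Stein's identity to the whole log would require differentiating the policy. We instead apply it in each round to a quantity that is already determined at the end of that round.

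**Lemma 3.1.** *Let $a_m\in\operatorname{range}(B_m)$ be a function of the log through round $m$. Suppose it is locally Lipschitz in $Y_m$, with Jacobian $J_m$ as a map on $\operatorname{range}(B_m)$, and that $\mathbb E(a_m^\top B_m^+a_m+\|J_m\|^2)<\infty$. Define*
$$\mathcal T(a)=\sum_{m=0}^M\big(a_m^\top B_m^+Y_m-\operatorname{tr}J_m\big).$$
*Under every policy, $\mathcal T(a)-\theta^\top\sum_ma_m$ has mean zero and variance*
$$\sum_{m=0}^M\mathbb E\{a_m^\top B_m^+a_m+\operatorname{tr}(J_m^2)\}.$$

Now let policies choose from a finite set of information matrices that includes $0$. For an estimator $\delta$ of $\theta$, let $\delta_m$ be the value it would report if all rounds after $m$ were empty, and put $\delta_{-1}=0$. Assume that $\delta_m$ is locally Lipschitz, with polynomially bounded values and derivatives.

**Theorem 3.1.** *There is an integrable statistic $U$ with $\mathbb EU=\mathbb E\|\delta-\theta\|_Q^2$ for every $\theta$ and every policy if and only if*
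$$a_m:=Q(\delta_m-\delta_{m-1})\in\operatorname{range}(B_m),\qquad m=1,\dots,M,\tag{2}$$
*almost surely under every policy. In that case $U$ is almost surely unique, and*
$$U=\|\delta\|_Q^2-2\,\mathcal T(a)+\|\widehat\theta_0\|_Q^2-\operatorname{tr}(QB_0^{-1}).$$

Each round thus estimates the change in loss that it causes. This resembles prequential validation (Dawid, 1984), but the target is the risk of the final estimator.

Condition (2) holds for every such estimator if each nonempty round spans the attribute space. When $\Psi=I$ and $Q$ is diagonal, it holds for every estimator that treats campaigns separately, even if the policy couples them. For $\delta=(1-\lambda)\widehat\theta$ with $\lambda\neq1$, it says that $QV_m^{-1}$ maps $\operatorname{range}(B_m)$ into itself. We then obtain
$$\widehat T_{\rm exact}=\sum_{m=0}^M\big\{\Delta_m^\top QB_m^+Y_m-\operatorname{tr}(QV_m^{-1}P_m)\big\},\tag{3}$$
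which is the plug-in estimate when $M=0$.

### 3.2 Minimax tuning

To isolate the effect of the number of rounds, we fix the budget. Take $Q=B_0=I$, which describes a pilot matched to the loss, and let the follow-up supply at most as much information as the pilot. We consider three classes of policies.

- $\Pi_{\rm floor}$ requires $I/(2M)\preceq B_m\preceq I/M$. Every direction is measured in every round.
- $\Pi_{\rm sub}$ requires $B_m=\operatorname{diag}(1_{j\in S_m})/M$. Each campaign has its own parameter, and any subset can be selected.
- $\Pi_{\rm all}$ requires only $0\preceq B_m\preceq I/M$. Campaigns can share attributes and can be dropped.

Put $R=p+\|\theta\|^2$ and define
$$\operatorname{Reg}(\Pi)=\inf_{\widehat\lambda}\sup_{\theta\in\mathbb R^p,\ \pi\in\Pi}\mathbb E\Big\{\mathfrak L(\widehat\lambda)-\min_{\lambda\in[0,1]}\mathfrak L(\lambda)\Big\},\qquad 
\operatorname{Err}(\Pi)=\inf_{\widehat T}\sup_{\theta\in\mathbb R^p,\ \pi\in\Pi}\frac{\mathbb E(\widehat T-T)^2}{R}.$$
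The infima are over statistics, with $\widehat\lambda\in[0,1]$. For scale, the risk of $\widehat\theta$ lies between $p/4$ and $2p$.

**Lemma 3.2.** *For every $\theta$ and every policy in $\Pi_{\rm all}$, rule (1) has regret at most $C\{1+\mathbb E(\widehat T-T)^2/R\}$.*

For a fixed design the plug-in estimate has $\mathbb E(\widehat T-T)^2\le2R$, so its regret is bounded. Our main result gives the price of adaptivity.

**Theorem 3.2.** *Let $M\ge2$ and $K=\min(M,\sqrt p)$. Both $\operatorname{Reg}(\Pi)$ and $\operatorname{Err}(\Pi)$ lie between $cr-C$ and $Cr$, where*

1. *$r=\log(2K)$ for $\Pi_{\rm floor}$;*
2. *$r=K$ for $\Pi_{\rm sub}$;*
3. *$r=p$ for $\Pi_{\rm all}$.*

The upper bound in part 3 is attained by not shrinking. The other two are attained as follows.

**With a floor.** Each update is spread over the remaining rounds. Let $M'=M-\lfloor M/p\rfloor$ and use $\widehat T=\mathcal T(a)$ with
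$$a_0=\widehat\theta_0,\qquad a_m=\sum_{i=1}^{\min(m,M')}\frac{\Delta_i}{M-i+1}.\tag{4}$$

**With subsets and $M\le\sqrt p$.** A campaign may never be measured again, so updates cannot be spread in this way. We use (3).

**With subsets and $M>\sqrt p$.** We accept a small bias. The accumulated data for campaign $j$ are the values of $y_j(t)=\theta_jt+\mathcal W_j(t)$ at $t=1,1+1/M,\dots,V_{jj}$, where $\mathcal W_j$ is a Brownian motion. Fill the gaps with simulated Brownian bridges, whose law does not involve $\theta$. With $\eta=p^{-1/4}$, follow the running mean by the differentiable path
$$g_j(1)=y_j(1),\qquad g_j'(t)=\frac2\eta\tan\frac{y_j(t)/t-g_j(t)}{\eta},$$
and set
$$\widehat T=\sum_{j=1}^p\Big\{y_j(1)^2-1+\int_1^{V_{jj}}g_j'(t)\,dy_j(t)\Big\}.\tag{5}$$
The tangent drift is borrowed from Brownian motion conditioned to stay in an interval (Knight, 1969). It keeps $g_j$ within $\pi\eta/2$ of the running mean, whenever the campaign is dropped. By convexity, averaging $\widehat T$ or $\widehat\lambda$ over the bridges removes the simulation without weakening the bounds.

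The lower bound in part 2 uses two policies that leave the surviving campaigns with the same posterior means but different posterior variances. The variances affect the best $\lambda$, while they barely affect the distribution of a small new batch.

## 4 Example

The plug-in rule fails even under a simple threshold policy. Suppose campaigns whose pilot discrepancy exceeds $\mu$ finish with information $v_+$, and the others finish with $v_-<v_+$. Put
$$\beta=\frac{v_-^{-1}-v_+^{-1}}{\sqrt{2\pi}},\qquad s=\frac{v_-^{-1}+v_+^{-1}}2 .$$
At $\theta_j=\mu$, direct integration gives $\mathbb E(\widehat\theta_j-\mu)=-\beta$ and $\mathbb E(\widehat\theta_j-\mu)^2=\mathbb EV_{jj}^{-1}=s$.

Take $\theta_j=\mu=s/\beta$ for all $j$ and let $p\to\infty$. By the law of large numbers, $T/p$ and $F/p$ both tend to $s^2/\beta^2-s$, so the best $\lambda$ tends to zero. The plug-in value tends to $\beta^2/(s-\beta^2)$, and
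$$\mathfrak L(\widehat\lambda)/\min_\lambda\mathfrak L(\lambda)\longrightarrow s/(s-\beta^2)>1$$
almost surely. By Fatou's lemma, its regret is of order $p$. This covers $\Pi_{\rm floor}$, with $(v_-,v_+)=(3/2,2)$, and $\Pi_{\rm sub}$, with $(v_-,v_+)=(1,2)$. If larger follow-up experiments are allowed, the ratio approaches $\pi/(\pi-1)\approx1.47$.

## 5 Discussion

Stein's risk estimate has an exact counterpart for adaptive experiments, and the design determines how accurate any such estimate can be. When campaigns with separate parameters can be dropped, regret grows linearly in the number of rounds until it saturates at $\sqrt p$. When they share attributes, two follow-up rounds can already make the best shrinkage factor unidentifiable. Reserving a fixed share of every round to repeat the pilot design reduces both costs to a logarithm.

The results have three limitations. First, they assume Gaussian errors with known variances. Second, the lower bounds concern estimating $T$ and choosing $\lambda$, so an estimator outside the shrinkage family might compete with the best $\lambda$ at lower cost. Third, the least favorable policies are tailored to $\theta$, as they could be if selection used private knowledge. The problem may be easier when the policy is known.

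## Appendix A. Proofs of the identities and upper bounds

### Proof of Lemma 3.1

We use the following identities (Stein, 1981; Bellec and Zhang, 2021). Let $z$ be a standard normal vector and let $u$ be locally Lipschitz, with $u(z)$ and $\nabla u(z)$ square integrable. Then $u^\top z-\operatorname{div}u$ has mean zero and variance $\mathbb E[\|u\|^2+\operatorname{tr}\{(\nabla u)^2\}]$.

Condition on the past and $B_m$. On $\operatorname{range}(B_m)$, write $w_m=B_m^{1/2}z$ and $u=(B_m^+)^{1/2}a_m$. Since $a_m$ lies in this range,
$$a_m^\top B_m^+Y_m-a_m^\top\theta=u^\top z .$$
Moreover, $\nabla u$ is similar to $J_m$. The summands of the error are therefore martingale differences with the stated variances. ∎

### Proof of Theorem 3.1

If (2) holds, Lemma 3.1 gives $\mathbb E\mathcal T(a)=\mathbb E\,\theta^\top Q\delta$. The last two terms of $U$ have mean $\|\theta\|_Q^2$, so $U$ is unbiased.

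Conversely, let $U$ be unbiased under every policy, and let $U_m$ be its value when the rounds after $m$ are empty. Fix $B_1,\dots,B_m$ and an event $A$ determined by $Y_0,\dots,Y_{m-1}$. Consider the policy that plays $B_1,\dots,B_{m-1}$, plays $B_m$ only on $A$, and leaves all other rounds empty. Subtracting the unbiasedness equation for $A=\varnothing$ gives
$$\mathbb E_\theta\{1_A(G+2\theta^\top a_m)\}=0,\qquad G=U_m-U_{m-1}-\|\delta_m\|_Q^2+\|\delta_{m-1}\|_Q^2 .$$
Hence, for almost every past and all $\theta$ in a countable dense set,
$$\mathbb E_\theta(G\mid\text{past})=-2\theta^\top\mathbb E_\theta(a_m\mid\text{past}).\tag{6}$$
A Gaussian convolution that converges absolutely on a dense set is finite and continuous everywhere. So (6) holds for all $\theta$.

Both conditional expectations depend on $\theta$ only through $B_m\theta$. Replacing $\theta$ by $\theta+v$, with $B_mv=0$, shows that $\mathbb E_\theta(v^\top a_m\mid\text{past})=0$ for all $\theta$. Completeness of the Gaussian location family gives $v^\top a_m=0$ almost everywhere, which is (2).

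Completeness also determines $U_m-U_{m-1}$ from (6), and determines $U_0$ from the policy with no follow-up. This proves uniqueness. There are finitely many design sequences, so the exceptional sets are null under every policy. ∎

### Proof of Lemma 3.2

We first record bounds valid throughout $\Pi_{\rm all}$. Let $W_m=\sum_{i\le m}w_i$, $W=W_M$ and $e_m=\widehat\theta_m-\theta=V_m^{-1}W_m$. Then $I\preceq V_m\preceq2I$, and
$$\mathbb EW=0,\qquad \mathbb EWW^\top=\mathbb EV,\qquad \mathbb E\|e_m\|^2\le2p,\qquad \mathbb E(\|W\|^2-\operatorname{tr}V)^2\le12p.\tag{7}$$
The last bound holds because $\|W_m\|^2-\operatorname{tr}V_m$ is a martingale whose increments have conditional variance $4W_{m-1}^\top B_mW_{m-1}+2\operatorname{tr}B_m^2$.

We claim that $\mathbb P(F<cR)\le C/R$. Note that $2\sqrt F\ge\|V\theta+W\|$.

- If $\|\theta\|\ge\sqrt p/8$, project onto $u=\theta/\|\theta\|$. This gives $2\sqrt F\ge\|\theta\|-|u^\top W|\ge\|\theta\|/2$, except with probability at most $8/\|\theta\|^2$.
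- Otherwise, $2\sqrt F\ge\|W\|-\sqrt p/4\ge\sqrt p/4$, except with probability at most $C/p$ by (7).

Put $\xi=\widehat T-T$. Rule (1) minimizes $\mathfrak L(\lambda)-2(1-\lambda)\xi$ on $[0,1]$. By strong convexity, for every $\lambda\in[0,1]$,
$$\mathfrak L(\widehat\lambda)-\mathfrak L(\lambda)\le2(\lambda-\widehat\lambda)\xi-(\lambda-\widehat\lambda)^2F\le\min(\xi^2/F,\,2|\xi|).$$
Use the first bound when $F\ge cR$ and the second otherwise. By the Cauchy–Schwarz inequality, the regret is at most $\mathbb E\xi^2/(cR)+2(C\,\mathbb E\xi^2/R)^{1/2}$. ∎

### Proof of the upper bounds in Theorem 3.2

By Lemma 3.2, it suffices to show that $\mathbb E(\widehat T-T)^2\le CrR$. For part 3, take $\widehat T=F$. Its error is $\theta^\top e_M+\|e_M\|^2$, and (7) gives the bound.

For the other parts we use, for $m\ge1$,
$$\Delta_m=V_m^{-1}w_m-V_m^{-1}B_me_{m-1}.\tag{8}$$
The first term is a martingale difference with second moment at most $p/M$. The second has second moment at most $2p/M^2$. In Lemma 3.1, the pilot contributes variance $\|\theta\|^2+2p$.

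*Part 1.* By (4) and (8),
$$\mathbb E\|a_m\|^2\le\frac{2p}M\sum_{i=1}^{\min(m,M')}\frac1{(M-i+1)^2}+\frac{4p}{M^2}\Big(\sum_{i=1}^m\frac1{M-i+1}\Big)^2 .$$
Summed over $m$, the first sum becomes
$$\sum_{i\le M'}(M-i+1)^{-1}\le1+\log\min(M,p),$$
and the squared sum becomes $\sum_{k,l\le M}1/\max(k,l)\le2M$. Also $B_m^{-1}\preceq2MI$, and $\sum_{m\ge1}\operatorname{tr}(J_m^2)\le p\sum_kk^{-2}\le2p$. Since $\sum_ma_m=\widehat\theta_{M'}$, Lemma 3.1 gives
$$\mathbb E(\widehat T-\theta^\top\widehat\theta_{M'})^2\le CR\log(2K).$$
Finally, (8) and $M-M'\le M/p$ give $\mathbb E\|\widehat\theta-\widehat\theta_{M'}\|^2\le6$. The remaining error therefore has second moment at most $6\|\theta\|^2$.

*Part 2, $M\le\sqrt p$.* All the matrices are diagonal, so Lemma 3.1 applies with $a_m=\Delta_m$. By (8), each follow-up round contributes at most $M\,\mathbb E\|\Delta_m\|^2+p\le4p$. Thus
$$\mathbb E(\widehat T_{\rm exact}-T)^2\le\|\theta\|^2+(4M+2)p .$$

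*Part 2, $M>\sqrt p$.* Generate the experiment from independent paths $y_j$ on $[1,2]$, with each selection revealing the next segment. Drop the index $j$ and put
$$e(t)=\mathcal W(t)/t,\qquad x(t)=\theta+e(t)-g(t),\qquad \Phi(x)=-\log\cos(x/\eta).$$
Then $g'=2\Phi'(x)$ and $\Phi''=\eta^{-2}+(\Phi')^2$. Until $|x|$ reaches $\pi\eta/2$,
$$dx=t^{-1}d\mathcal W-\{e/t+2\Phi'(x)\}\,dt .$$
By Itô's formula, $\Phi(x)$ has drift
$$-\frac{e\,\Phi'}t-2(\Phi')^2+\frac{\eta^{-2}+(\Phi')^2}{2t^2}\le-(\Phi')^2+\frac{e^2+\eta^{-2}}2 .$$
Let $\zeta_k$ be the first time that $\Phi(x)=k$. Since $\Phi\ge0$, $\Phi(x(1))=0$ and $\mathbb Ee(t)^2\le1\le\eta^{-2}$,
$$k\,\mathbb P(\zeta_k\le2)+\mathbb E\int_1^{2\wedge\zeta_k}\Phi'(x)^2\,dt\le\eta^{-2}.$$
Letting $k\to\infty$ shows that $|x|<\pi\eta/2$ throughout $[1,2]$ almost surely, and that $\mathbb E\int_1^2(g')^2dt\le4\eta^{-2}$.

The error of (5) is
$$\sum_j\{y_j(1)\mathcal W_j(1)-1\}+\sum_j\int_1^{V_{jj}}g_j'\,d\mathcal W_j-\sum_j\theta_jx_j(V_{jj}).$$
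Given the past and the selection, the integrals over the segments revealed in one round are independent and centered. The first two sums together therefore have second moment at most $\|\theta\|^2+2p+4p\eta^{-2}$. The square of the third is at most $\pi^2p\eta^2\|\theta\|^2/4$. With $\eta=p^{-1/4}$, the mean squared error is at most $CR\sqrt p$. ∎

## Appendix B. Proofs of the lower bounds

We use the method of two fuzzy hypotheses (Tsybakov, 2009). A *block experiment* of dimension $d\in\{1,2\}$ draws $\theta\sim N(0,I_d/2)$ and runs a policy that may depend on $\theta$. For each fixed $\theta$, this is an ordinary policy.

For two block experiments $i=0,1$, put $\omega_i=\mathbb E_i\,\theta^\top\widehat\theta$. Let $H^2=\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1})^2$, where $\mathbb P_i$ is the law of the log. Recall that $H^2$ is bounded by both the Kullback–Leibler and the chi-squared divergence.

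**Lemma B.1.** *Suppose that independent copies of either block experiment give policies in $\Pi$, and that $pH^2\le1/100$. If $A=p(\omega_0-\omega_1)^2$ exceeds a universal constant, then $\operatorname{Reg}(\Pi)\ge cA$ and $\operatorname{Err}(\Pi)\ge cA$.*

*Proof.* Within a block, let $s^2=\mathbb E\|W\|^2\in[d,2d]$. Since $\mathbb E\theta^\top W=0$,
$$|\mathbb E\theta^\top e_M|=|\mathbb E\theta^\top(V^{-1}-\tfrac34I)W|\le\tfrac s4\sqrt{d/2}.$$
Also $\mathbb E\|e_M\|^2\ge s^2/4$. It follows that $\omega_i\ge d/4$ and $\mathbb E_i\|\widehat\theta\|^2-\omega_i\ge d/14$. The fourth moments of $\theta$ and $\widehat\theta$ are bounded, by (7).

Run $q=\lfloor p/d\rfloor$ independent copies, giving any leftover coordinate parameter zero and no follow-up. Put $\Lambda=q|\omega_0-\omega_1|$. If $A$ is large, so is $p$. Chebyshev's inequality then shows that, under hypothesis $i$, with probability at least $0.9$,
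$$|T-q\omega_i|\le\Lambda/4,\qquad 0\le T\le F\le Cp.\tag{9}$$

The two laws of the full log are within total variation distance $\sqrt q\,H\le0.1$. Hence any statistic $\widehat T$ satisfies $|\widehat T-q\omega_i|\ge\Lambda/2$ with probability at least $0.45$ under one of the hypotheses. Under that hypothesis, (9) and $|\widehat T-T|\ge\Lambda/4$ hold together with probability at least $0.35$. Since $\mathbb ER\le2p$, this gives the bound on $\operatorname{Err}$.

For a tuning rule, take $\widehat T=(1-\widehat\lambda)F$. Its excess loss is always nonnegative, and it equals $(\widehat T-T)^2/F$ on (9). This gives the bound on $\operatorname{Reg}$. ∎

Because the claimed lower bounds have the form $cr-C$, we may assume below that $r$ is large.

### Proof of part 1

Let $L=\lfloor\log_2K\rfloor$. Divide the last rounds into consecutive stages $k=1,\dots,L$, where stage $k$ has $2^{L-k}\lfloor M/2^L\rfloor$ rounds. Its share of all $M$ rounds is $s_k\in[2^{-k-1},2^{-k}]$. Earlier rounds have information $1/M$. Rounds in stage $k$ have information $1/M$ if $\sigma_k=1$, and $1/(2M)$ if $\sigma_k=-1$.

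In experiment $0$, the signs $\sigma_k$ are independent fair coins. In this experiment, let $t_k$ and $\mu_k$ be the accumulated information and posterior mean before stage $k$, and let $\mu_*$ be the final posterior mean. Put
$$Z_k=\sqrt{2+t_k}\,(\theta-\mu_k),\qquad \phi(z)=e^{-1/2}-\cos z,\qquad \beta_k=\frac{c_12^k}{\sqrt{pL}},$$
with $0<c_1\le1/4$. Then $|\phi|\le2$ and $\sum_k2\beta_k\le1$.

Experiment $1$ picks stage $k$ with probability $2\beta_k$, and no stage otherwise. It changes only the chosen coin, giving it probabilities $\{1\pm\phi(Z_k)/2\}/2$. The joint law of $\theta$ and the log then has density $1+\sum_k\beta_k\sigma_k\phi(Z_k)$ relative to experiment $0$.

*Distance.* Condition on the signs in experiment $0$, so that all variables are jointly Gaussian. Let $G_k$ be the standardization of $\mu_*-\mu_k$. We have $V-t_k\in[s_k/2,2s_k]$ and
$$\operatorname{Var}(\mu_*-\mu_k)=\frac{V-t_k}{(2+t_k)(2+V)} .$$
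Posterior means have orthogonal increments. Hence $\operatorname{Corr}(Z_k,G_k)^2\le C2^{-k}$ and $\operatorname{Corr}(G_k,G_l)^2\le C2^{-|k-l|}$.

For standard normal variables with correlation $\rho$, conditional expectation multiplies the Hermite polynomial of degree $n$ by $\rho^n$. It therefore contracts even, mean-zero functions by at least $\rho^2$ in $L^2$. So $\mathbb E_0\{\phi(Z_k)\mid\text{log}\}$ is an even, mean-zero function of $G_k$ with norm at most $C2^{-k}$. Applying the same fact to the cross terms gives
$$H^2\le\chi^2\le C\sum_{k,l}\beta_k\beta_l\,2^{-k-l}\,2^{-|k-l|}\le Cc_1^2/p .$$
Fix $c_1$ small enough that $pH^2\le1/100$.

*Separation.* Given the signs, Gaussian integration by parts yields
$$\mathbb E_0\{\phi(Z_k)\theta\widehat\theta\mid\sigma\}=\mathbb E\phi''(Z_k)\operatorname{Cov}(Z_k,\theta)\operatorname{Cov}(Z_k,\widehat\theta)=\frac{e^{-1/2}}{2+t_k}\Big(1-\frac{t_k}V\Big).$$
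Changing $\sigma_k$ from $-1$ to $1$ leaves $t_k$ fixed and increases $V$ by $s_k/2$. It therefore increases this expression by at least $c2^{-k}$. Hence
$$\omega_1-\omega_0\ge c\sum_k\beta_k2^{-k}\ge c\sqrt{L/p},$$
and Lemma B.1 applies with $A\ge cL$. ∎

### Proof of part 2

Let $n=\lfloor K\rfloor$. Form $n$ batches of $\lfloor M/n\rfloor$ rounds, leaving any remaining rounds empty. Each batch has information $h\in[1/(2n),1/n]$ and mean $x_m\sim N(\theta,1/h)$. Deviations within a batch are ancillary and the policies will not use them, so they do not affect $H$.

Put $\varepsilon=1/(2\sqrt{ph})$. Since $n\le\sqrt p$, we have $\varepsilon^2\le h$. For $i=0,1$, define
$$\kappa_m^i=4+i\varepsilon+2mh,\qquad \mu_0=\frac{Y_0}3,\qquad z_m=\sqrt h\,(x_m-\mu_{m-1}),\qquad \mu_m=\mu_{m-1}+\frac{\sqrt h\,z_m}{\kappa^0_{m-1}+h}.$$
The statistics $\mu_m$ and $z_m$ are the same functions of the log in both experiments.

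*The policies.* Let $N$ be the number of batches taken before the campaign is dropped. We arrange that, in experiment $i$,
$$\theta\mid(Y_0,x_1,\dots,x_m,\ N>m)\sim N(\mu_m,1/\kappa_m^i),\qquad 0\le m<n.\tag{10}$$
Let $f_m^i$ be the density in (10), and let $\widetilde f_m^i$ be the posterior density just before the decision whether to continue. Put $\alpha_0=1/2$ and $\alpha_m=\exp\{-h(1+z_m^2)\}$ for $m\ge1$. The policy continues with probability
$$\alpha_m\,f_m^i(\theta)/\widetilde f_m^i(\theta).\tag{11}$$
Provided that (11) is at most one, Bayes' rule gives (10). It also shows that the probability of continuing, given the log, is $\alpha_m$ in both experiments.

We check the proviso by induction. For $m=0$, $\widetilde f_0^i$ is the $N(\mu_0,1/3)$ density, so the density ratio is at most $\sqrt{5/3}<2$. For $m\ge1$, $\widetilde f_m^i$ is normal with precision $\widetilde\kappa^i=\kappa_{m-1}^i+h$ and mean $\mu_{m-1}+\sqrt h\,z_m/\widetilde\kappa^i$. This mean differs from $\mu_m$ by $i\varepsilon\sqrt h\,|z_m|/(\widetilde\kappa^0\widetilde\kappa^1)$. Since $\kappa_m^i=\widetilde\kappa^i+h$, completing the square gives
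$$\sup_\theta\frac{f_m^i(\theta)}{\widetilde f_m^i(\theta)}=\Big(1+\frac h{\widetilde\kappa^i}\Big)^{1/2}\exp\Big\{\frac{i\,\varepsilon^2z_m^2\,\widetilde\kappa^i(\widetilde\kappa^i+h)}{2(\widetilde\kappa^0\widetilde\kappa^1)^2}\Big\}\le e^{h+\varepsilon^2z_m^2}\le\frac1{\alpha_m}.$$

*Distance.* The law of the pilot and the continuation probabilities given the log agree in the two experiments. Given the earlier log and $N\ge m$, we have $z_m\sim N(0,1+h/\kappa_{m-1}^i)$. The ratio of the two variances lies in $[1,1+h\varepsilon/16]$. The chain rule for Kullback–Leibler divergence gives
$$H^2\le\frac n4\Big(\frac{h\varepsilon}{16}\Big)^2\le\frac{h\varepsilon^2}{1024}<\frac1{100p}.$$

*Separation.* Let $\bar x_m$ be the least squares estimate after $m$ batches, so that $\bar x_m-\bar x_{m-1}=h(x_m-\bar x_{m-1})/(1+mh)$. Telescoping and using (10), we get $\omega_i=\tfrac12+\mathbb E_i\Gamma_i$, where
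$$\Gamma_i=\sum_{m=1}^N\frac h{1+mh}\Big\{\frac1{\kappa_{m-1}^i}+\mu_{m-1}(\mu_{m-1}-\bar x_{m-1})\Big\}$$
is a function of the log.

By Jensen's inequality, each decision after the first continues with probability at least $e^{-3h}$. Thus $\mathbb P_1(N=n)\ge e^{-3}/2$. Since $1/\kappa_m^0-1/\kappa_m^1\ge\varepsilon/42$ and $nh\in[1/2,1]$,
$$\mathbb E_1(\Gamma_0-\Gamma_1)\ge c\varepsilon .$$

By (10) and Jensen's inequality, $\mathbb E_i(\mu_{m-1}^41_{N\ge m})\le\mathbb E\theta^4$. Also $\mathbb E_i(\bar x_{m-1}^41_{N\ge m})\le C$, by comparison with the unstopped Gaussian mean. Minkowski's inequality then gives $\mathbb E_i\Gamma_0^2\le C$, and so
$$|\mathbb E_0\Gamma_0-\mathbb E_1\Gamma_0|\le H\,(2\mathbb E_0\Gamma_0^2+2\mathbb E_1\Gamma_0^2)^{1/2}\le C\sqrt h\,\varepsilon .$$
For large $n$ it follows that $\omega_0-\omega_1\ge c\varepsilon$. Lemma B.1 applies with $A\ge cp\varepsilon^2\ge cn$. ∎

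### Proof of part 3

Take $d=2$, with attribute vectors $u_1=(1,0)^\top$ and $u_2=(1,1)^\top/\sqrt2$. Put $b=\lfloor M/2\rfloor/M\in[1/3,1/2]$. Both experiments use $B_m=u_1u_1^\top/M$ for the first $\lfloor M/2\rfloor$ rounds. Let $\mu$ and $\bar\theta$ be the posterior mean and the least squares estimate at that point, and set
$$v=b\,(I+bu_1u_1^\top+bu_2u_2^\top)^{-1}u_2 .$$
This vector is not parallel to $u_2$. There are therefore independent standard normal variables $Z_1,Z_2$, independent of the current log, such that
$$u_2^\top(\theta-\mu)=s_1Z_1,\qquad v^\top(\theta-\mu)=s_2Z_1+s_3Z_2 .$$
By continuity in $b$, we may take $s_1,s_3\ge c$.

Experiment $i$ uses $B_m=u_2u_2^\top/M$ for the next $\lfloor M/2\rfloor$ rounds if $(-1)^iZ_1Z_2>0$, and otherwise stops. Given the current log and $Z_1$, this decision is a fair coin. The new data depend on $\theta$ only through $u_2^\top\theta$. Hence the two logs have the same law, and $H=0$.

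When sampling continues, the estimate changes by $v\,u_2^\top(\theta-\bar\theta)$ plus centered independent noise. Therefore
$$\omega_0-\omega_1=\mathbb E\big\{\operatorname{sgn}(Z_1Z_2)\,(v^\top\theta)\,u_2^\top(\theta-\bar\theta)\big\}=s_1s_3\,\mathbb E|Z_1Z_2|=\frac{2s_1s_3}\pi\ge c,$$
since every other term vanishes by symmetry. Lemma B.1 applies with $A\ge cp$. ∎
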